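\documentclass[11pt,a4paper]{article}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\def \QED{\mbox{\rule[0pt]{0.7em}{0.7em}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sn}{\Sigma_{\rm net}}
\newcommand{\So}{\Sigma_{\rm obs}}
\newcommand{\Sc}{\Sigma_{\rm c}}
\newcommand{\pmin}{p_{\min}}

\title{\bf Distributed Stochastic Approximation: Optimal Network Design and Hamiltonian Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how far network design can reduce the asymptotic covariance of distributed stochastic approximation based on broadcast gossip, when the $N$ agents have different objectives. Clock rates, accepted links, convexification weights and gains may all be chosen. It is proved that the centralized covariance can be approached if and only if the digraph has a Hamiltonian cycle. On all other networks with unreliable links, every design has a normalized excess variance bounded below independently of $N$. A design with excess $O(N^{2})$ is constructed for every network, and it is proved NP-hard to distinguish optimal excess $0$ from optimal excess at least $N^{2-\delta}$. For networks with bidirectional links, the best approximation ratio attainable in polynomial time is shown to be $N^{1\pm o(1)}$, unless P$\,=\,$NP. Examples show that the usual designs can lose the whole benefit of cooperation on networks which admit an efficient design.
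\end{abstract}

\section{Introduction}
\emph{Distributed stochastic approximation} (DSA) combines local recursive updates with a \emph{consensus} scheme, and goes back to \cite{tba,ky1}. Its versions based on \emph{broadcast gossip} \cite{aysal,ned,bfh,sis} ask very little of a network: an agent stores only its estimate, transmits at the ticks of its own clock, and receives no acknowledgments. Unlike incremental algorithms, \emph{e.g.}, \cite{ls}, they do not need a cycle through all the agents. Their price is a loss of accuracy. The central limit theorem in \cite{mbf} shows that doubly stochastic gossip matrices give the covariance of a centralized algorithm, and that other matrices, including those of broadcast gossip, generally add an excess term. Network-independent performance over lossy digraphs has been obtained in \cite{sop}, and convergence under packet losses in \cite{rfl}, by different algorithms which keep additional state for every in-neighbor.
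\par
Stankovi\'c, Ili\'c and Stankovi\'c \cite{sis} proposed to treat the parameters of broadcast gossip as \emph{design variables}. They showed that the convergence point can be placed as desired on every strongly connected digraph, and then considered minimization of the asymptotic covariance. For this second problem they used a surrogate criterion, assuming that all the local mean fields vanish at the solution. Other design results concern the speed of consensus, which leads to convex programs \cite{boyd,jxm}, large deviation rates in distributed inference \cite{bmxs}, or convergence bounds for push-sum algorithms \cite{nh}. These results do not say whether design can remove the excess covariance for agents with different objectives, how large the unavoidable excess can be, or whether a good design can be computed.
\par
In this paper, we answer these three questions for a class of designs containing both algorithms of \cite{sis}. We derive the limit stochastic differential equation (SDE), and express its covariance through a \emph{circulation} on the digraph. The excess is measured by an index $\kappa$: the value $0$ means that the network adds no noise, $\kappa=O(1)$ preserves the $N$-fold variance reduction due to cooperation, and $\kappa$ of order $N$ cancels it. The first contribution is an \emph{exact criterion for efficiency}: the optimal index is zero if and only if the digraph is Hamiltonian, and otherwise it obeys an explicit lower bound. Thus the cycle that gossip makes unnecessary for convergence is necessary for efficiency. The second contribution concerns \emph{general digraphs}: the worst value of the optimal index is of order $N^{2}$, and the design problem is NP-hard to approximate over essentially this whole range. The third contribution concerns \emph{bidirectional links}, for which we give a design algorithm with approximation ratio $O(N\log^{2}N)$ and prove that its exponent is optimal.
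\par
Hamiltonian cycles are known to minimize mean hitting time functionals of Markov chains \cite{le,bm}, and the asymptotic variance of a chain governs stochastic gradient methods carried by a single token \cite{hde}. These are the closest analogues of the first contribution known to us. Here there is no token: all $N$ states evolve together, and the designer controls rates and gains as well as weights.

\section{Problem formulation and algorithms}
Let ${\cal G}=({\cal N},{\cal E})$ be a digraph without loops, ${\cal N}=\{1,\ldots,N\}$, $N\geq 2$. A message broadcast by node $i$ passes through the link $(i,j)\in{\cal E}$ with probability $p_{ij}\in(0,1]$, independently over links and broadcasts. Put
\[
\pmin=\min_{(i,j)\in{\cal E}}p_{ij},\qquad \theta=1-\max_{(i,j)\in{\cal E}}p_{ij}.
\]
Agent $j$ can observe a function $f^{j}:\mathbb{R}^{q}\to\mathbb{R}^{q}$ in noise. The agents seek a root $x^{*}$ of $\frac1N\sum_{j}f^{j}$; other positive weights can be absorbed in the $f^{j}$.
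\par
At each instant $n$, independently of the past, one clock ticks; it is the clock of node $i$ with probability $p_{i}>0$. A receiver may discard some or all of the messages on a link, so that it accepts a message with a chosen probability $s_{ij}\in[0,p_{ij}]$, independently over links. If $i$ broadcasts and ${\cal J}$ is the set of accepting nodes, then
\begin{align}
X^{i}_{n+1}&=X^{i}_{n}+\varepsilon v_{ii}F^{i}_{n}, \label{send}\\
X^{j}_{n+1}&=(1-\gamma_{ij})X^{j}_{n}+\gamma_{ij}(X^{i}_{n}+\varepsilon a_{i}F^{i}_{n})+\varepsilon v_{ij}F^{j}_{n},\qquad j\in{\cal J}, \label{rec}
\end{align}
and the other states do not change. Here $\varepsilon>0$ is the step-size, $0<\gamma_{ij}<1$ are the convexification weights, $a_{i},v_{ii},v_{ij}\geq0$ are the gains, and $F^{j}_{n}=f^{j}(Y^{j}_{n})+\xi^{j}_{n}$. The point $Y^{j}_{n}$ is the state of agent $j$ either before or after convexification. The algorithms of \cite{sis}, with local gains $v_{j}>0$, are the following special cases.
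\par
\emph{Algorithm update-convexify (AUC)}: $a_{i}=v_{ii}=v_{i}$, $v_{ij}=(1-\gamma_{ij})v_{j}$.
\par
\emph{Algorithm convexify-update (ACU)}: $a_{i}=v_{ii}=0$, $v_{ij}=v_{j}$.
\par
Stacking the vectors of the agents as rows of $N\times q$ matrices, we write (\ref{send})--(\ref{rec}) as
\begin{equation}\label{alg}
X_{n+1}=A_{n}X_{n}+\varepsilon C_{n}(f(Y_{n})+\xi_{n}),
\end{equation}
where the pairs $(A_{n},C_{n})$ are i.i.d., $A_{n}$ is row stochastic, and $Y_{n}$ is $X_{n}$ or $A_{n}X_{n}$. Let $\bar A=E\{A_{n}\}$ and $\bar C=E\{C_{n}\}$.
\par
A \emph{design} is a choice of $(p,s,\gamma,a,v)$ with two properties. First, the links with $s_{ij}>0$ form a strongly connected spanning subgraph ${\cal H}$, so that $\bar A$ has a unique invariant probability row vector $\bar\phi>0$. Second,
\begin{equation}\label{unbiased}
\bar\phi\,\bar C=\tfrac1N\one^{T},
\end{equation}
which says that the mean dynamics is the desired one, $\dot x=\frac1N\sum_{j}f^{j}(x)$. We write $\lambda_{ij}=p_{i}s_{ij}$ on the links of ${\cal H}$, $\lambda_{jj}=p_{j}$ and $\gamma_{jj}=0$. Quantities indexed by any other pair $(i,j)$ are zero. The probability that node $j$ accepts a message at a given instant is $\bar d_{j}=\sum_{i\neq j}\lambda_{ij}$.

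\section{Convergence Analysis}
\subsection{Broadcast Gossip Communication Scheme}
We assume throughout:
\par
(A.1) ${\cal G}$ is strongly connected.
\par
Let $\Phi(n|k)=A_{n}\cdots A_{k}$, with $\Phi(k-1|k)=I$. Assertion a) below is standard (see \cite[Lemma 1]{sis}), and assertion b) adapts the argument of Frasca and Hendrickx \cite{fh}.

\begin{lemma}\label{lem:phi} For every design:
\par
a) $\Phi(n|k)\to\one\phi(k)$ w.p.1 and geometrically in mean square, where $\phi(k)$ is a probability row vector determined by $A_{k},A_{k+1},\ldots$, and $E\{\phi(k)\}=\bar\phi$;
\par
b) if all $\gamma_{ij}\leq\alpha<1$, then for every $x\in\mathbb{R}^{N}$
\begin{equation}\label{fh}
(\bar\phi x)^{2}\leq E\{(\phi(k)x)^{2}\}\leq(\bar\phi x)^{2}+\alpha\sum_{j}\bar\phi_{j}x_{j}^{2}.
\end{equation}
\end{lemma}

{\bf Proof:} The matrices $A_{n}$ have positive diagonals and ${\cal H}$ is strongly connected. Hence a fixed positive matrix occurs with positive probability as a product of fixed length. Each of its occurrences in disjoint blocks reduces the range of every column of $\Phi(n|k)$ by a fixed factor, and the ranges are nested. This gives the convergence in a); the mean follows from $\bar A^{n}\to\one\bar\phi$.
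\par
The left inequality in (\ref{fh}) is Jensen's. For the right one, put $x(n)=\Phi(n-1|0)x$. Then $\bar\phi x(n)$ is a bounded martingale with limit $\phi(0)x$. Its squared increment is at most $\sum_{j\in{\cal J}}\bar\phi_{j}\gamma_{ij}^{2}(x_{i}(n)-x_{j}(n))^{2}$. Since $\bar\phi\bar A=\bar\phi$, the expected decrease of $\sum_{j}\bar\phi_{j}x_{j}(n)^{2}$ equals the expectation of the same sum with $\gamma_{ij}(1-\gamma_{ij})$ in place of $\gamma_{ij}^{2}$. Summation over $n$ gives
\[
E\{(\phi(0)x)^{2}\}-(\bar\phi x)^{2}\leq\frac{\alpha}{1-\alpha}\Big(\sum_{j}\bar\phi_{j}x_{j}^{2}-E\{(\phi(0)x)^{2}\}\Big),
\]
which implies (\ref{fh}). \hspace*{\fill}\QED

\subsection{Weak Convergence: the Limit SDE}
(A.2) The functions $f^{j}$ are Lipschitz continuous and have Jacobians $J_{j}$ at $x^{*}$, and $\sum_{j}f^{j}(x^{*})=0$.
\par
(A.3) The sequences $\{\xi^{j}_{n}\}$ are i.i.d., with mean zero and covariances $R_{j}$. They are independent of each other and of $\{(A_{n},C_{n})\}$.
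\par
Let $f^{*}$ have the rows $f^{j}(x^{*})$, which need not vanish. By (\ref{unbiased}), the equation $(I-\bar A)h=\bar Cf^{*}$ has a solution, unique up to a matrix with equal rows. Therefore
\[
r_{n}=(A_{n}-I)h+C_{n}f^{*}
\]
is well defined and has mean zero. Define $\Sigma=\So+\Sn$, where
\begin{equation}\label{cov}
\So=\sum_{j}E\{(\phi(1)C_{0})_{j}^{2}\}R_{j},\qquad \Sn=E\{(\phi(1)r_{0})^{T}(\phi(1)r_{0})\}.
\end{equation}

\begin{theorem}\label{th:sde} Assume (A.1)--(A.3), fix a design, and let $X^{j}_{0}=x^{*}+\sqrt\varepsilon\,u_{0}$ for all $j$. Put $U_{n}=(X_{n}-\one x^{*})/\sqrt\varepsilon$. As $\varepsilon\to0$, the process $U_{\lfloor t/\varepsilon\rfloor}$ converges weakly in $D[0,\infty)$ to $\one u(t)$, where
\begin{equation}\label{sde}
du=Ju\,dt+dw,\qquad u(0)=u_{0},\qquad J=\tfrac1N\textstyle\sum_{j}J_{j},
\end{equation}
and $w$ is a Wiener process with ${\rm cov}\,w(1)=\Sigma$. \end{theorem}

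{\bf Proof:} Fix $T$. All estimates below are uniform in $n\leq T/\varepsilon$. Put $e_{k}=r_{k}+C_{k}\xi_{k}$ and $\delta_{k}=(f(Y_{k})-f^{*})/\sqrt\varepsilon$, so that $|\delta_{k}|\leq{\rm const}\cdot|U_{k}|$. Iteration of (\ref{alg}) gives
\begin{equation}\label{iter}
U_{n}=\one u_{0}+O(\sqrt\varepsilon)+\sum_{k=0}^{n-1}\Phi(n-1|k+1)(\sqrt\varepsilon\,e_{k}+\varepsilon C_{k}\delta_{k}).
\end{equation}
Extend the i.i.d. sequences to negative times, and let
\[
\chi_{n}=\sum_{k=-\infty}^{n-1}|\Phi(n-1|k+1)-\one\phi(k+1)|\,(1+|e_{k}|).
\]
The two factors in each term are independent. By Lemma~\ref{lem:phi}a), the stationary sequence $\chi_{n}$ is square integrable, so that $\sqrt\varepsilon\max_{n}\chi_{n}\to0$ in probability. The terms of (\ref{iter}) containing $e_{k}$ therefore sum to $\one w_{n}+o_{P}(1)$, where $w_{n}=\sqrt\varepsilon\sum_{k=0}^{n-1}\phi(k+1)e_{k}$.
\par
In reversed time, $\phi(k+1)e_{k}$ is a stationary ergodic martingale difference sequence with covariance $\Sigma$. The normalized partial sums of such a sequence converge weakly to a Wiener process with the same covariance \cite[Theorem 23.1]{bil}. Reversal of increments on $[0,T]$ preserves the Wiener law. Hence $w_{\lfloor t/\varepsilon\rfloor}$ converges weakly to $w$.
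\par
Gronwall's inequality applied to (\ref{iter}) now gives $\max_{n}|U_{n}|=O_{P}(1)$. Using $\chi_{n}$ again, we get $U_{n}=\one u_{n}+o_{P}(1)$, where
\[
u_{n}=u_{0}+w_{n}+\varepsilon\sum_{k=0}^{n-1}\phi(k+1)C_{k}\delta_{k}.
\]
The increments of the last term are $O_{P}(\varepsilon)$, so $u_{\lfloor t/\varepsilon\rfloor}$ is tight and has continuous limits. By (A.2), row $j$ of $\delta_{k}$ is $J_{j}u_{k}+o_{P}(1)$. The coefficients $(\phi(k+1)C_{k})_{j}$ are bounded, stationary and ergodic, with mean $1/N$. Approximating $u$ by step functions and using the ergodic theorem, we may replace them by $1/N$. Every limit thus solves (\ref{sde}), whose solution is unique. \hspace*{\fill}\QED

\begin{remark} Theorem~\ref{th:sde} is a constant step-size counterpart of \cite[Theorem 3]{mbf}, without the one-step contraction assumed there. The drift in (\ref{sde}) is the same for all designs. If $J$ is Hurwitz, the stationary covariance of $u$ is an increasing linear function of $\Sigma$. \end{remark}

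\subsection{Convergence Rate}
Let $o_{j}$ be the probability that agent $j$ uses an observation at a given instant. The variable $(\phi(1)C_{0})_{j}$ has mean $1/N$ and vanishes outside this event. By the Cauchy--Schwarz inequality,
\[
\So\succeq\Sc:=\frac{1}{N^{2}}\sum_{j}\frac{R_{j}}{o_{j}}.
\]
This is the \emph{centralized covariance}: a fusion center which receives the same numbers of observations during $n$ instants, and averages the sample means of the agents, has asymptotic covariance $\Sc/n$.
\par
To compare designs at equal load, put $\nu=\max_{j}\max\{p_{j},\bar d_{j}\}$ and take $1/\nu$ instants as the unit of time. On average, each agent then sends at most one message and accepts at most one message per unit. After $T$ units the covariance $\Sigma/n$ equals $\nu\Sigma/T$. The \emph{excess index} $\kappa$ of a design is the least number such that
\begin{equation}\label{kappa}
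\nu\,{\rm tr}\,\Sn\leq\kappa\,\frac{\zeta^{2}}{N},\qquad \zeta^{2}=\frac1N\sum_{j}\|f^{j}(x^{*})\|^{2},
\end{equation}
for all problems satisfying (A.2); $\|\cdot\|$ is the Euclidean norm. Let $\kappa^{*}({\cal G})$ be the infimum of $\kappa$ over all designs.
\par
Both sides of (\ref{kappa}) are sums over coordinates, so we may take $q=1$ when studying $\kappa$. With $b_{j}=f^{j}(x^{*})/N$,
\[
\kappa=\sup\{\nu\Sn/\|b\|^{2}:\ b\neq0,\ \textstyle\sum_{j}b_{j}=0\}.
\]
A \emph{circulation} on ${\cal H}$ is a family of numbers $c_{ij}$, positive exactly on the links of ${\cal H}$, with $\sum_{i}c_{ij}=\sum_{k}c_{jk}$ for all $j$. An \emph{allocation} is a family $t_{ij}\geq0$, supported on ${\cal H}$ and on the diagonal, with $\sum_{i}t_{ij}=1$ for all $j$. Given both, define for $z\in\mathbb{R}^{N}$
\begin{equation}\label{flow}
y_{ij}=c_{ij}(z_{j}-z_{i}),\quad b_{j}=\sum_{i}y_{ij},\quad g_{ij}=t_{ij}b_{j}-y_{ij},\quad G_{i}=\sum_{j}g_{ij}.
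\end{equation}
Sums include diagonal terms unless stated otherwise. Since ${\cal H}$ is strongly connected, $z\mapsto b$ maps onto the vectors with zero sum, and its kernel consists of the constants. Thus $g$ is a linear function of $b$, which does not change when $c$ is rescaled. Notice that $\sum_{i}g_{ij}=0$. Put
\[
Q(b)=\sum_{i}\frac{G_{i}^{2}}{p_{i}}+\sum_{(i,j)\in{\cal H}}(1-s_{ij})\frac{g_{ij}^{2}}{\lambda_{ij}}.
\]
The first sum is due to the random clocks, and the second to the random receptions.

\begin{lemma}\label{lem:flow}
a) For every design, $c_{ij}=\bar\phi_{j}\lambda_{ij}\gamma_{ij}$ is a circulation, $t_{ij}=N\bar\phi_{j}\lambda_{ij}(\gamma_{ij}a_{j}+v_{ij})$ is an allocation, and
\begin{equation}\label{lower}
\nu\Sn\geq\nu Q(b)\geq\sum_{i}G_{i}^{2}+\theta\sum_{j}\Big(\sum_{i\neq j}|g_{ij}|\Big)^{2}.
\end{equation}
\par
b) Conversely, let $p$, $s$, a circulation $c$, an allocation $t$ and $0<\alpha<1$ be given, with ${\cal H}$ strongly connected. Rescale $c$ so that the numbers $\gamma_{ij}=Nc_{ij}/\lambda_{ij}$ are at most $\alpha$, and put $a_{i}=0$, $v_{ij}=t_{ij}/\lambda_{ij}$. This is a design, and
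\begin{equation}\label{upper}
\Sn\leq Q(b)+\alpha N\sum_{\lambda_{ij}>0}\frac{g_{ij}^{2}}{\lambda_{ij}},\qquad
\So\preceq\frac{1+\alpha N}{N^{2}}\sum_{\lambda_{ij}>0}\frac{t_{ij}^{2}}{\lambda_{ij}}R_{j}.
\end{equation}
Consequently, $\kappa^{*}({\cal G})=\inf_{p,s,c,t}\,\sup_{b}\,\nu Q(b)/\|b\|^{2}$.
\end{lemma}

{\bf Proof:} The equation $\bar\phi\bar A=\bar\phi$ says that $c$ is a circulation. Therefore
\[
(\bar\phi\bar C)_{j}=a_{j}\sum_{k}c_{jk}+\sum_{i}\bar\phi_{j}\lambda_{ij}v_{ij}=\frac1N\sum_{i}t_{ij},
\]
and (\ref{unbiased}) says that $t$ is an allocation. Put $z_{j}=h_{j}+a_{j}f^{j}(x^{*})$. If $i$ broadcasts and $j\in{\cal J}\cup\{i\}$, then (\ref{send})--(\ref{rec}) give
\[
\bar\phi_{j}r^{j}_{0}=\bar\phi_{j}[\gamma_{ij}(z_{i}-z_{j})+(\gamma_{ij}a_{j}+v_{ij})f^{j}(x^{*})]=(t_{ij}b_{j}-y_{ij})/\lambda_{ij},
\]
and otherwise $r^{j}_{0}=0$. Hence $E\{r_{0}\}=0$ is the relation $b_{j}=\sum_{i}y_{ij}$ in (\ref{flow}). Given that $i$ broadcasts, $\bar\phi r_{0}$ has mean $G_{i}/p_{i}$ and variance $\sum_{j\neq i}s_{ij}(1-s_{ij})g_{ij}^{2}/\lambda_{ij}^{2}$. Thus $E\{(\bar\phi r_{0})^{2}\}=Q(b)$. Since $\phi(1)$ is independent of $r_{0}$, (\ref{fh}) gives $\Sn\geq Q(b)$. The second inequality in (\ref{lower}) follows from $p_{i}\leq\nu$, $\sum_{i\neq j}\lambda_{ij}\leq\nu$ and the Cauchy--Schwarz inequality.
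\par
In b), the uniform vector is invariant because $c$ is a circulation, and the formulas in a) return the given $c$ and $t$. So (\ref{unbiased}) holds. We obtain (\ref{upper}) by applying (\ref{fh}) to $r_{0}$ and to the coordinate vectors. The last assertion follows as $\alpha\to0$. \hspace*{\fill}\QED

\medskip
Two consequences will be used repeatedly. If $p_{i}=1/N$, $\sum_{i\neq j}s_{ij}\leq1$, $t_{jj}=0$ and $\alpha=1/N$, then $\nu=1/N$ and the design in b) satisfies
\begin{equation}\label{simple}
\nu\Sn\leq\sum_{i}G_{i}^{2}+2\sum_{(i,j)\in{\cal H}}g_{ij}^{2}/s_{ij}.
\end{equation}
Further, write $b(W)=\sum_{j\in W}b_{j}$. Summation of (\ref{flow}) over $W$ and the circulation property give, for every real $\ell$, the \emph{cut identity}
\begin{equation}\label{cut}
b(W)=\sum_{i\in W,\,j\notin W}c_{ij}(z_{i}-\ell)+\sum_{i\notin W,\,j\in W}c_{ij}(\ell-z_{i}).
\end{equation}

\begin{remark} The rate analysis in \cite{sis} assumes $f^{*}=0$. Then $\Sn=0$, and the choice $t_{ij}=\lambda_{ij}/\bar d_{j}$ $(i\neq j)$ in (\ref{upper}) gives $\Sigma\to\Sc$ as $\alpha\to0$ on every network. The obstructions below arise only when the agents disagree at the solution. \end{remark}

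\section{Network Design}
\subsection{Networks Admitting an Efficient Design}
We call ${\cal G}$ \emph{Hamiltonian} if it has a directed cycle visiting every node exactly once.

\begin{theorem}\label{th:ham} $\kappa^{*}({\cal G})=0$ if and only if ${\cal G}$ is Hamiltonian. More precisely:
\par
a) if ${\cal G}$ is Hamiltonian, then for any clock probabilities and any $\delta>0$ there is an ACU design with $\Sn=0$ and $\Sigma\preceq(1+\delta)\Sc$ for all problems satisfying (A.2) and (A.3);
\par
b) otherwise, every design satisfies
\[
\kappa\geq\min\Big\{\frac18,\ \theta+\frac2N\Big\}.
\]
\end{theorem}

{\bf Proof:} a) Let ${\cal H}$ be a Hamiltonian cycle. On its links take $s_{ij}=p_{ij}$, $c_{ij}$ constant and $t_{ij}=1$. Each node has one incoming link, so that $y_{ij}=b_{j}$ and $g=0$. Apply Lemma~\ref{lem:flow}b) with $\alpha N\leq\delta$.
\par
b) Take any design, with $c$ and $t$ as in Lemma~\ref{lem:flow}a). We distinguish two cases.
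\par
\emph{Case 1: some node $k$ has $t_{kj}\leq1/2$ for all $j\neq k$.} Put $c_{k}=\sum_{j}c_{kj}$, $z_{k}=1/c_{k}$, and $z_{j}=0$ for $j\neq k$. Then $b_{k}=1$ and $b_{j}=y_{kj}=-c_{kj}/c_{k}$ for $j\neq k$, so that $\|b\|^{2}\leq2$. Moreover,
\[
G_{k}=t_{kk}+\sum_{j\neq k}\frac{c_{kj}}{c_{k}}(1-t_{kj})\geq\frac12 .
\]
By (\ref{lower}), $\kappa\geq1/8$.
\par
\emph{Case 2: every node $k$ has an out-neighbor $\sigma(k)$ with $t_{k\sigma(k)}>1/2$.} Since $\sum_{i}t_{ij}=1$, the map $\sigma$ is injective, and hence a permutation. As ${\cal G}$ is not Hamiltonian, $\sigma$ has a cycle whose node set $W$ is a proper subset of ${\cal N}$. Let $z$ be the indicator of $W$. Then $b\geq0$ on $W$ and $b\leq0$ outside $W$. The number $B=b(W)>0$ equals the flow entering $W$, and also the flow leaving $W$. Clearly $\|b\|^{2}\leq2B^{2}$.
\par
Let $j=\sigma(k)$. Then $z_{j}=z_{k}$, so that $g_{kj}=t_{kj}b_{j}$. Since $\sum_{i}g_{ij}=0$, the values of $g$ on the other links entering $j$ sum to $-(t_{kj}+t_{jj})b_{j}$. Therefore $\sum_{i\neq j}|g_{ij}|\geq|b_{j}|$, and the last term in (\ref{lower}) is at least $\theta\|b\|^{2}$.
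\par
Finally, $\sum_{i\in W}t_{ij}$ is greater than $1/2$ for $j\in W$ and less than $1/2$ for $j\notin W$. Hence
\[
\sum_{i\in W}G_{i}=B+\sum_{j}b_{j}\sum_{i\in W}t_{ij}\geq B.
\]
Since $\sum_{i}G_{i}=0$, we obtain
\[
\sum_{i}G_{i}^{2}\geq B^{2}\Big(\frac{1}{|W|}+\frac{1}{N-|W|}\Big)\geq\frac{4B^{2}}{N}\geq\frac{2\|b\|^{2}}{N}.
\]
Thus $\kappa\geq\theta+2/N$. \hspace*{\fill}\QED

\begin{remark} The criterion holds even for perfect links. It also separates AUC from ACU, although their mean dynamics coincide. For AUC, $t_{ij}=N\bar\phi_{j}v_{j}\lambda_{ij}$, including $i=j$. If $k$ has the slowest clock, then $t_{kj}\leq t_{jj}$ for all $j$, and Case 1 applies. Hence \emph{every AUC design on every network has $\kappa\geq1/8$}. \end{remark}

\subsection{General Digraphs}
We next determine how large the optimal excess can be, and how well it can be approximated. In statements about computation the link probabilities are rational.
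\par
We use the following result of Bj\"orklund, Husfeldt and Khanna \cite{bhk}, which refines \cite{fhw}. Given a digraph ${\cal K}$ with terminals ${\rm in}_{1},{\rm out}_{1},{\rm in}_{2},{\rm out}_{2}$, it is NP-hard to distinguish between two cases:
\par
(Y) there are node-disjoint paths from ${\rm in}_{1}$ to ${\rm out}_{1}$ and from ${\rm in}_{2}$ to ${\rm out}_{2}$ which together cover all nodes of ${\cal K}$;
\par
(N) every path from ${\rm in}_{1}$ to ${\rm out}_{1}$ meets every path from ${\rm in}_{2}$ to ${\rm out}_{2}$.
\par
As in \cite{bhk}, we amplify the difference by joining copies of ${\cal K}$. The point here is that in case (N) every copy must generate noise, whatever the design.

\begin{theorem}\label{th:dir}
a) For every ${\cal G}$, a design with $\kappa\leq10N^{2}/\pmin$ can be computed in polynomial time.
\par
b) If ${\cal G}$ is a bidirectional path and $3$ divides $N$, then $\kappa^{*}({\cal G})\geq\theta N^{2}/1152$.
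\par
c) For every fixed $\delta>0$, it is NP-hard to distinguish $\kappa^{*}({\cal G})=0$ from $\kappa^{*}({\cal G})\geq N^{2-\delta}$, even if all $p_{ij}=1/2$.
\end{theorem}

{\bf Proof:} a) Let ${\cal H}$ be the union of a spanning in-tree and a spanning out-tree with a common root. It has fewer than $2N$ links. Denote its in-degrees and out-degrees by $\delta_{j}^{-}$ and $\delta_{j}^{+}$, and let $\omega$ be the stationary distribution of its simple random walk. On ${\cal H}$ choose
\[
p_{i}=1/N,\qquad s_{ij}=\pmin/\delta_{j}^{-},\qquad c_{ij}=\omega_{i}/\delta_{i}^{+},\qquad t_{ij}=1/\delta_{j}^{-}.
\]
Put $B=\frac12\sum_{j}|b_{j}|$, so that $4B^{2}\leq N\|b\|^{2}$. For $W=\{j:z_{j}>\ell\}$ all terms in (\ref{cut}) are nonnegative, and therefore
\begin{equation}\label{level}
\sum_{(i,j):\ z_{i}\leq\ell<z_{j}}c_{ij}(\ell-z_{i})\leq B.
\end{equation}
\par
Fix $j$ and let $\ell\uparrow z_{j}$. It follows that the positive $y_{ij}$ have sum at most $B$. The same holds for $-z$, so that $\sum_{i}y_{ij}^{2}\leq2B^{2}$. The number $t_{ij}b_{j}$ is the mean of $y$ over the links entering $j$. Hence $\sum_{i}g_{ij}^{2}\leq\sum_{i}y_{ij}^{2}\leq N\|b\|^{2}$, and the last term in (\ref{simple}) is at most $4N^{2}\|b\|^{2}/\pmin$.
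\par
Now fix $i$. All links leaving $i$ carry the same flow. By (\ref{level}), the $k$-th largest positive $y_{ij}$ is therefore at most $B/k$. Applying this also to $-z$, we get $\sum_{j}y_{ij}^{2}\leq2B^{2}\sum_{k}k^{-2}\leq4B^{2}$. Consequently,
\[
G_{i}^{2}\leq2\Big(\sum_{j}t_{ij}b_{j}\Big)^{2}+2\delta_{i}^{+}\sum_{j}y_{ij}^{2}\leq2(1+\delta_{i}^{+})N\|b\|^{2}.
\]
The sum over $i$ is at most $6N^{2}\|b\|^{2}$, and (\ref{simple}) proves a).
\par
b) and c) Let ${\cal K}$ have $m$ nodes. Form ${\cal G}$ from $3M$ copies of ${\cal K}$, indexed by superscripts, so that $N=3Mm$. Join them by the links
\[
({\rm out}_{1}^{k},{\rm in}_{1}^{k+1}),\qquad({\rm out}_{2}^{k+1},{\rm in}_{2}^{k}),\qquad 1\leq k<3M,
\]
and close the ends by $({\rm out}_{1}^{3M},{\rm in}_{2}^{3M})$ and $({\rm out}_{2}^{1},{\rm in}_{1}^{1})$. In case (Y), ${\cal G}$ is Hamiltonian and $\kappa^{*}({\cal G})=0$.
\par
Assume (N), and take any design. Let $b=1$ on the first $M$ copies, $b=-1$ on the last $M$ copies, and $b=0$ elsewhere. Fix $k$ with $M<k\leq2M$. The two links between copies $k$ and $k+1$ carry the same flow $\bar c>0$. Identity (\ref{cut}) for the first $k$ copies gives
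\begin{equation}\label{drop}
Mm=\bar c\,\big(z({\rm out}_{1}^{k})-z({\rm out}_{2}^{k+1})\big).
\end{equation}
Call a link \emph{heavy} if its flow is at least $\bar c/(8m^{2})$. We claim that copy $k$ contains a path of heavy links from ${\rm in}_{2}$ to ${\rm out}_{1}$.
\par
Decompose the flow on copy $k$ and its four boundary links into cycles and at most $4m^{2}$ weighted paths. Let $x_{\mu\mu'}$ be the total weight of the paths entering at ${\rm in}_{\mu}$ and leaving at ${\rm out}_{\mu'}$. Then $x_{21}+x_{22}=\bar c=x_{21}+x_{11}$. If $x_{21}\geq\bar c/2$, the claim follows. Otherwise $x_{11}=x_{22}>\bar c/2$, and there are heavy paths from ${\rm in}_{1}$ to ${\rm out}_{1}$ and from ${\rm in}_{2}$ to ${\rm out}_{2}$. By (N) they meet, and the claim follows again.
\par
Adding the link $({\rm out}_{2}^{k+1},{\rm in}_{2}^{k})$, we obtain a heavy path $P$ with at most $m$ links between the two nodes in (\ref{drop}). All its links end in copy $k$, where $b=0$. Hence $|g_{ij}|=c_{ij}|z_{i}-z_{j}|$ on $P$, and (\ref{drop}) gives $\sum_{P}|g_{ij}|\geq M/(8m)$. Thus $\sum_{P}g_{ij}^{2}\geq M^{2}/(64m^{3})$. Summing over the $M$ middle copies, and using (\ref{lower}) and $\|b\|^{2}=2Mm$, we find
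\begin{equation}\label{chain}
\kappa\geq\frac{\theta M^{2}}{128m^{4}}=\frac{\theta N^{2}}{1152m^{6}}.
\end{equation}
\par
If ${\cal K}$ is a single node and the two closing loops are omitted, ${\cal G}$ is a bidirectional path, and (\ref{chain}) proves b). For c), choose $M$ polynomial in $m$ and large enough that $N^{\delta}\geq2304m^{6}$. Then (\ref{chain}) gives $\kappa^{*}\geq N^{2-\delta}$ in case (N). If the constructed digraph is not strongly connected, case (Y) is excluded, and we replace it by the bidirectional path with $N$ nodes. \hspace*{\fill}\QED

\subsection{Bidirectional Links}
Call ${\cal G}$ \emph{symmetric} if $(i,j)\in{\cal E}$ implies $(j,i)\in{\cal E}$, and identify it with an undirected graph. Broadcasts remain unacknowledged, and the two directions of an edge fail independently. The algorithm below organizes such a network into nested one-way paths. It uses cycle separators, which are due to Kao \cite{kao}; their short construction is included.

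\begin{theorem}\label{th:sym} Let ${\cal G}$ be symmetric and $\theta>0$.
\par
a) A design satisfying
\[
\kappa\leq K_{0}\,\frac{N\log^{2}N}{\theta\pmin}\,(1+\kappa^{*}({\cal G}))
\]
can be computed in polynomial time, where $K_{0}$ is an absolute constant.
\par
b) For every fixed $\delta>0$, it is NP-hard to distinguish $\kappa^{*}({\cal G})=0$ from $\kappa^{*}({\cal G})\geq N^{1-\delta}$, even if all $p_{ij}=1/2$.
\end{theorem}

{\bf Proof:} a) \emph{Step 1: a lower bound.} Let $D$ be the largest number of cut nodes each of which separates the same two nodes $k,k'$. Put $b_{k}=1$, $b_{k'}=-1$, and $b=0$ elsewhere. Let $j$ be one of these cut nodes, and $W$ the component of ${\cal G}-j$ containing $k$. For any design, (\ref{cut}) with $\ell=z_{j}$ gives $\sum_{i\in W}g_{ij}=1$. The other links entering $j$ contribute $-1$. By (\ref{lower}),
\begin{equation}\label{D}
\kappa^{*}({\cal G})\geq2\theta D.
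\end{equation}
It therefore suffices to construct a design with $\kappa=O((D+1)N\log^{2}N/\pmin)$.
\par
\emph{Step 2: separators.} In a connected graph $K$, call a component \emph{large} if it has more than $|K|/2$ nodes, and call a set a \emph{separator} if its removal leaves no large component. There is a separator which is a single node or a cycle. Indeed, start a path at any node, and extend it into the large component of the remainder as long as there is one. That component is always adjacent to the last node. Then shorten the path at its ends as long as it remains a separator. Suppose at least two nodes remain. Putting back either end creates a large component containing that end. These two large components intersect outside the path, so the path can be closed into a cycle, which is again a separator.
\par
\emph{Step 3: ears.} Start with a single covered node $\rho$. An \emph{ear} is a directed path whose two ends, possibly equal, are covered, and whose interior is nonempty and uncovered. Adding the ear covers its interior. We process the blocks of ${\cal G}$ (bridges and maximal 2-connected subgraphs) outward from $\rho$, so that each block initially has one covered node. A bridge is covered by an ear going forth and back.
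\par
A 2-connected block is covered in rounds. In each round, take a separator from Step 2 in every component $K$ of the uncovered part. By Menger's theorem, it is joined to the covered nodes of the block by two paths through $K$. These can be chosen disjoint, except that they share an end on a side consisting of a single node. Together with the separating node, or with one arc of the separating cycle, they form an ear. The other arc of the cycle, if it has interior nodes, forms a second ear. Each round halves the component sizes, so that there are at most $1+\log_{2}N$ rounds.
\par
Let $P_{1},P_{2},\ldots$ be the ears in their order of construction, and let ${\cal H}$ be their union. Each union $P_{1}\cup\cdots\cup P_{l}$ is strongly connected. The \emph{parent} of an ear is the ear containing its final node in the interior; ears ending at $\rho$ have no parent. Let $T_{l}$ be the union of the interiors of $P_{l}$ and its descendants. A chain of successive parents runs through at most $D+1$ blocks, and contains at most $L=2(1+\log_{2}N)$ ears from each.
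\par
\emph{Step 4: the design.} Call the last links of $P_{2},P_{3},\ldots$ \emph{secondary}, and the other links of ${\cal H}$ \emph{primary}. Exactly one primary link enters each node. Take $p_{i}=1/N$. On primary links put $t=1$ and $s=\pmin/2$. On the last link of $P_{l}$, $l\geq2$, put $t=0$ and $s=\pmin|T_{l}|/(2N)$. Ears with the same final node have disjoint sets $T_{l}$, so that $\sum_{i\neq j}s_{ij}\leq1$.
\par
Close $P_{l}$ into a directed cycle $Z_{l}$ using earlier ears. Let $c$ be the sum of the flows $\eta^{l}$ around $Z_{l}$, where $\eta>0$ is small. The numbers $y_{e}$, indexed by the links of ${\cal H}$, satisfy the square linear system
\begin{equation}\label{system}
\sum_{i}y_{ij}=b_{j}\quad(j\neq\rho),\qquad \sum_{e\in Z_{l}}\frac{\eta^{l}}{c_{e}}\,y_{e}=0\quad(l=1,2,\ldots).
\end{equation}
The coefficient $\eta^{l}/c_{e}$ is within $\eta$ of $1$ on $P_{l}$, and at most $\eta$ on the rest of $Z_{l}$. In the limit $\eta=0$ the second group of equations becomes $\sum_{e\in P_{l}}y_{e}=0$. Taking the ears in reverse order, we see that the limit system has a unique solution, with $y=-b(T_{l})$ on the last link of $P_{l}$.
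\par
In the limit, therefore, $g_{e}=\pm b(T_{e})$. Here $T_{e}=T_{l}$ for the secondary link of $P_{l}$. For the primary link entering $j$, $T_{e}$ is the union of the sets belonging to the secondary links entering $j$. The limit matrix of (\ref{system}) is a nonsingular zero-one matrix of order less than $2N$, so the entries of its inverse are at most $(2N)!$ in absolute value. Hence an $\eta$ with polynomially many digits makes the error in each $g_{e}$ at most $\|b\|/N^{2}$. Such errors change the following bound by at most a constant factor.
\par
\emph{Step 5: the excess.} If $x\in T_{e}$, then $e$ is the last link of an ear in the chain of $x$, or the primary link entering the final node of such an ear. So $x$ lies in at most $2(D+1)L$ sets $T_{e}$. Apart from the primary link of $\rho$, all these links belong to ears of the chain. A node $i$ lies in at most two blocks of the chain, and each ear has at most one link leaving $i$. Hence $x$ lies in at most $2L+1$ sets $T_{e}$ with $e$ leaving $i$. Put $S_{e}=\sum_{x\in T_{e}}b_{x}^{2}$. For the limit values, the Cauchy--Schwarz inequality gives
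\[
G_{i}^{2}\leq(2L+1)N\sum_{e\ {\rm leaving}\ i}S_{e},\qquad \frac{g_{e}^{2}}{s_{e}}\leq\frac{2N}{\pmin}S_{e}.
\]
Since $\sum_{e}S_{e}\leq2(D+1)L\|b\|^{2}$, (\ref{simple}) yields $\kappa=O((D+1)NL^{2}/\pmin)$. Together with (\ref{D}), this proves a).
\par
b) It is NP-complete to decide whether a strongly connected digraph ${\cal K}$ with $m\geq3$ nodes is Hamiltonian \cite{karp}. Form an undirected \emph{skeleton} with nodes $k^{-},k^{+}$ and a \emph{long} edge $k^{-}k^{+}$ for each node $k$ of ${\cal K}$, and a \emph{short} edge $k^{+}l^{-}$ for each link $(k,l)$. It has at most $m^{2}$ edges. It has a cycle containing all long edges exactly when ${\cal K}$ is Hamiltonian. Obtain ${\cal G}$ by inserting $M\geq8m^{3}$ nodes in each long edge, so that $N=m(M+2)$. If ${\cal K}$ is Hamiltonian, so is ${\cal G}$, and $\kappa^{*}({\cal G})=0$.
\par
Suppose it is not, and take any design. The net flow $c_{ij}-c_{ji}$ is constant along each long edge, and defines a signed flow $\hat c$ on the skeleton which is conserved at every node. Fix a long edge $e_{0}$. If $\hat c_{e_{0}}\neq0$, decomposition into at most $m^{2}$ cycles gives a cycle $Z$ through $e_{0}$ on which $|\hat c_{e}|\geq|\hat c_{e_{0}}|/m^{2}$. Choose a long edge $e_{1}$ outside $Z$. If $\hat c_{e_{0}}=0$, choose any long edge $e_{1}\neq e_{0}$. Put $b=1$ on the nodes inserted in $e_{0}$, $b=-1$ on those inserted in $e_{1}$, and $b=0$ elsewhere.
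\par
Let $\bar y=\max|y_{ij}|$. For an oriented skeleton edge $e$, let $\Delta_{e}z$ be the increment of $z$ along it, and $b(e)$ the sum of $b$ over its inserted nodes. Summing the identity $y_{ij}+y_{ji}=(c_{ij}-c_{ji})(z_{j}-z_{i})$ along $e$, we get
\[
|\hat c_{e}\Delta_{e}z-b(e)|\leq2\bar y.
\]
The increments around $Z$ sum to zero, and $b(e)=0$ on the edges of $Z$ other than $e_{0}$. Therefore
\[
M-2\bar y\leq|\hat c_{e_{0}}\Delta_{e_{0}}z|\leq2m^{2}(2m-1)\bar y,
\]
which also holds if $\hat c_{e_{0}}=0$. Thus $\bar y\geq M/(4m^{3})$, and some link has $|g_{ij}|\geq\bar y-1\geq M/(8m^{3})$. Since $\|b\|^{2}=2M$, (\ref{lower}) gives $\kappa\geq\theta M/(128m^{6})$. This exceeds $N^{1-\delta}$ for a suitable $M$ polynomial in $m$. \hspace*{\fill}\QED

\begin{remark}{\textit{(Convergence Rate Optimization)}} All the lower bounds were proved for $\sup_{b}\nu Q(b)/\|b\|^{2}$, an eigenvalue which can be evaluated in polynomial time for a given design. So finding a good design is as hard as the stated decision problems. Let the link probabilities be bounded away from $0$ and $1$. Unless P$\,=\,$NP, the best polynomial-time approximation ratio for $1+\kappa$ is then $N^{2\pm o(1)}$ on digraphs and $N^{1\pm o(1)}$ on symmetric networks. The same holds for the worst-case total variance $N\nu\,{\rm tr}\,\Sigma$ with $\zeta=1$ and ${\rm tr}\,R_{j}=1$. Indeed, its observation part is at least $1/2$ for every design, because $o_{j}\leq2\nu$. By (\ref{upper}), it is at most $4/\pmin$ for the designs constructed above with $p_{i}=\alpha=1/N$. \end{remark}

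\begin{remark} In Theorem~\ref{th:dir}c) the vector $b$ is fixed before the design. The hardness therefore persists for scalar mean estimation, $f^{j}(x)=m_{j}-x$, even if the designer knows the means $m_{j}\in\{-1,0,1\}$. \end{remark}

\subsection{Reversible Designs}
Call a design \emph{reversible} if $c_{ij}=c_{ji}$. The usual designs on symmetric networks are of this kind. Indeed, suppose that $s_{ij}=p_{ij}=p_{ji}$ and that $\gamma_{ij}=\gamma_{i}$ depends only on the sender, as in \cite{aysal} and in Algorithm~B of \cite{sis}. Then a vector proportional to $(p_{i}\gamma_{i})$ makes $c$ symmetric, and hence it is $\bar\phi$.

\begin{theorem}\label{th:rev} Let ${\cal G}$ be symmetric, and let $\mu_{2}\leq2$ be the smallest positive eigenvalue of its unweighted Laplacian. Every reversible design satisfies $\kappa\geq\theta(\sqrt{2/\mu_{2}}-1)^{2}$. \end{theorem}

{\bf Proof:} Let $b$ be a unit eigenvector for $\mu_{2}$. Since $y_{ij}=-y_{ji}$,
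\[
1=\sum_{i,j}y_{ij}b_{j}=\frac12\sum_{(i,j)\in{\cal E}}y_{ij}(b_{j}-b_{i})\leq\|y\|\sqrt{\mu_{2}/2}.
\]
Also $\sum_{i,j}t_{ij}^{2}b_{j}^{2}\leq1$. Hence the norm of $g$ over the links is at least $\sqrt{2/\mu_{2}}-1$, and (\ref{lower}) applies. \hspace*{\fill}\QED

\section{Examples}
In all examples the links are bidirectional and fail with a fixed probability $\theta\in(0,1)$.
\par
\emph{Example 1:} On a ring, $\mu_{2}\leq4\pi^{2}/N^{2}$. By Theorem~\ref{th:rev}, every reversible design has $\kappa\geq(1-o(1))\theta N^{2}/(2\pi^{2})$. If each agent ignores its clockwise neighbor, ACU achieves $\kappa=0$. Discarding half of the messages thus removes all the network noise.
\par
\emph{Example 2:} On a square grid with an even side, $\mu_{2}\leq\pi^{2}/N$. Every reversible design has $\kappa\geq(2-o(1))\theta N/\pi^{2}$. By (\ref{kappa}), its worst-case variance stays bounded away from zero however many agents are added. The grid is Hamiltonian, so Theorem~\ref{th:ham}a) restores the full $N$-fold reduction. That theorem also applies to the standard random geometric model of a sensor network, which with high probability is Hamiltonian as soon as it is 2-connected \cite{bbkmw}.
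\par
\emph{Example 3:} Attach one pendant node $x$ to a ring. The network is not Hamiltonian, so $\kappa^{*}\geq\min\{1/8,\theta\}$. Use the ring and the pendant edge as the two ears in Step~4 above, with all $s_{ij}=\pmin/2$. As $\eta\to0$, only two values of $g$ remain, and they are $\pm b_{x}$. Lemma~\ref{lem:flow} gives $\kappa^{*}\leq6/\pmin$ for all $N$. The constant lower bound in Theorem~\ref{th:ham}b) is therefore of the right order.

\section{Conclusion}
In this paper the minimization of the asymptotic covariance of broadcast gossip DSA has been reduced to a variational problem over circulations. The centralized covariance has been shown to be approachable exactly on Hamiltonian digraphs. For unreliable links, the worst order of the optimal excess has been found, together with the optimal exponents of polynomial-time approximation on directed and on symmetric networks. The results concern fixed designs as the step-size tends to zero, and agents which store only their estimates. They do not account for the transient, which is longer for small convexification weights and long cycles. The best design under a constraint on the transient remains to be determined.

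\end{document}
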